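# Risk Level and Clip Length Set the Sample Exponent of Tabular CVaR RLHF with Hidden Random Rewards

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ni and Lai conclude that, in tabular Markov decision processes with deterministic rewards, optimizing Conditional Value-at-Risk (CVaR) from human comparisons is as easy as optimizing it from rewards. We determine how far this extends to independent random step rewards in $[0,1]$ that the agent never sees. The human repeatedly compares recorded clips of $k$ steps through a known link function. For risk level $\alpha\le1/2$ and accuracy $\epsilon\le1/4$, let $\ell=1+\ln(1/\alpha)$ and $u=\ell/\epsilon^2$. With at least three states and two actions, the logarithm of the minimax number of episodes is of order $\ell+\min\{u,(uk^2)^{1/5},k\}$. With one state it is of order $\ell+\min\{u^{1/3},k\}$. Both formulas hold up to factors polylogarithmic in the problem size and $1/\epsilon$, uniformly in $\alpha$. The upper bound is statistical and does not give an efficient algorithm.**

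***Index Terms*—CVaR, human feedback, random rewards, minimax lower bounds, anti-concentration**

## I. Introduction

A reinforcement learning (RL) agent normally learns from numerical rewards. In RL with human feedback (RLHF), it learns from a person who compares trajectories or short clips of them [1]. When rare bad outcomes matter, a common objective is CVaR, the mean of the worst $\alpha$-fraction of returns [2], [3].

Ni and Lai [4] combine the two in Markov decision processes (MDPs) with $S$ states, $A$ actions and horizon $H$. They state that their interface preserves the sample complexity of a CVaR solver under both trajectory and state–action comparisons. Their example uses $\tilde O(S^2AH^3/(\alpha\epsilon)^2)$ episodes. They assume that the state and action determine the reward. This is harmless for expected returns, which depend only on means. For CVaR it excludes a basic source of risk: an action can turn out well or badly in ways that the human sees and the state does not record.

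We find the cost of removing this assumption. Comparisons are made on clips of length $k$, so $k=1$ and $k=H$ correspond to the two feedback types of [4]. Put $\ell=1+\ln(1/\alpha)$, $u=\ell/\epsilon^2$, and

$$
\Lambda=\begin{cases}\min\{u,\ (uk^2)^{1/5},\ k\},&S\ge2,\\ \min\{u^{1/3},\ k\},&S=1.\end{cases}
$$

Let $N^\star$ be the minimax number of episodes in the model of Section II. For $\alpha\le1/2$, $\epsilon\le1/4$, $A\ge2$ and $S\ne2$, Theorems III.4 and IV.5 give

$$
1+\ln N^\star=\tilde\Theta(\ell+\Lambda).
$$

The tilde hides powers of $\ln(SAH/\epsilon)$ and no dependence on $\alpha$. There are three consequences.

- **Risk level.** The factor $1/\alpha$ in CVaR suggests an effective accuracy of $\alpha\epsilon$, as in [4]. In the exponent, the correct value is $\epsilon/\sqrt\ell$. For $S\ge3$ and $k\ge u^2$, the cost is $(1/\alpha)^{\tilde\Theta(\epsilon^{-2})}$.
- **Feedback type.** Single-step comparisons have polynomial cost, while trajectory comparisons can have exponential cost. For a given $k$, the horizon enters the exponent only through logarithms.
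- **State.** As $k$ grows, $\Lambda$ saturates at $u^{1/3}$ with one state and at $u$ with three.

**Related Work:** The interface of [4] adapts that of [5]. Other guarantees for static risk with preferences [6], [7] also use deterministic rewards. For the risk-neutral objective, [8] gives polynomial guarantees with random rewards when only their sum is observed. The closest lower bounds are [9] and [10]. The first separates outcome feedback from step feedback exponentially, using a high-dimensional generalized linear class. The second concerns adversarial combinatorial bandits with nonlinear objectives and uses correlated coordinates. Our instances need only three states, two actions and independent rewards.

We borrow several tools: Wiener–Hopf factorization, Esseen's concentration inequality [11], Bernoulli decompositions [12], level-by-level counting in the spirit of [13], Ingham's kernel [14], eluder sequences [15], and the triangular polynomial method [16]. Fourier approximation of objectives of independent sums appears in [17].

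Section II sets up the model. Sections III and IV prove the lower and upper bounds, and Section V lists what remains open.

## II. Preliminaries

### A. Episodic MDPs with Hidden Rewards

The MDP has a fixed initial state, $A\ge2$ actions and an unknown kernel $\mathbb P^\star$. We call the $d=SAH$ triples $i=(h,s,a)$ *edges*. A trajectory $\tau$ is identified with its set of edges and with the indicator vector of that set.

Given $\tau$, the step rewards are independent, with unknown laws $\nu_i^\star$ on $[0,1]$. They are drawn afresh in each episode. Policies may be randomized and may use the whole state–action history, but they never see rewards.

### B. CVaR Optimization

With $g_X(b)=\mathbb E(b-X)^+$, define

$$
\mathrm{CVaR}_\alpha(X)=\sup_b\{b-g_X(b)/\alpha\}.
$$

Every $\alpha$-quantile attains the supremum. CVaR is convex in the law of $X$, being a supremum of affine functionals. For laws on an interval of length $H$, it is $(H/\alpha)$-Lipschitz in total variation (TV). A policy is $\epsilon$-optimal if the CVaR of its return is within $\epsilon$ of that of the best policy.

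### C. Online RLHF with Clips

Let $k$ divide $H$, and split the horizon into consecutive *windows* of $k$ steps. A *clip* is the part of a trajectory in one window.

**Definition II.1** (Comparison oracle)**.** A query names a window and two recorded episodes. If their realized reward sums in that window are $R$ and $R'$, it returns an independent $\mathrm{Ber}(\sigma(R-R'))$ bit. The link $\sigma$ is known, and $\sigma'\ge\beta>0$ on $[-k,k]$. Queries may be repeated.

**Definition II.2.** $N^\star$ is the least $N$ for which some algorithm, using at most $N$ episodes and finitely many queries, returns an $\epsilon$-optimal policy with probability at least $2/3$ on every instance.

Throughout, $0<\alpha\le1/2$ and $0<\epsilon\le1/4$. The letters $c,C$ denote positive absolute constants whose values may change.

## III. Lower Bound for Risk-Sensitive RLHF

We build a lock with $L$ binary decisions. A correct decision produces an integer-valued variable, and a wrong one produces a variable on $\frac12\mathbb Z$. Their characteristic functions nearly agree at low frequencies, so words with many errors are indistinguishable. The correct word gains CVaR because its return lies on the coarser lattice.

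The variables must be sums of few bounded terms and must have light tails. We obtain them from a factorization lemma. For a Laurent series in $\zeta$, let $\|\cdot\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. Brackets such as $[\cdot]_{>0}$ keep the indicated powers.

**Lemma III.1.** *Let $F$ be a real power series with $\|F\|\le10^{-3}$. Let $m,q\ge1$ be integers and $0<a\le10^{-4}q^{-3}$. There are a constant $\kappa\ne0$ and polynomials $P_j,Q_j$, $1\le j\le q$, of degree at most $2m$, such that:*

*(a) Their coefficients are nonnegative and their constant terms are at least $1/2$. For $r\ge1$, the coefficient of $\zeta^r$ is at most $2/j+a^{-1}\mathbf 1\{r\ge m\}$.*

*(b) If $0<|\zeta|^m<a$, then $\kappa\prod_jP_j=e^F(1+\varepsilon)\prod_jQ_j$ at $\zeta$, with $|\varepsilon|\le(a|\zeta|^{-m}-1)^{-q}$.*

*Proof.* Let $T_q$ be the Chebyshev polynomial. Set $\vartheta_j=(2j-1)\pi/(4q)$ and

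$$
y_j(t)=\sin^2\Big(\vartheta_j+(-1)^j\frac{\arcsin t}{2q}\Big).
$$

Since $T_q(1-2\sin^2\vartheta)=\cos2q\vartheta$, comparing roots for small real $t$ gives

$$
T_q(1-2y)-t=2^{2q-1}\prod_j(y_j(t)-y). \tag{1}
$$

This extends analytically to complex $|t|\le1/2$. There the angle moves by some $x$ with $|x|\le\pi/(12q)$, so $|\cos x+\cot\vartheta_j\sin x-1|\le0.4/j$. Hence

$$
|y_j(0)/y_j(t)-1|\le2/j. \tag{2}
$$

Put $a_j=a/y_j(0)$, so that $a\le a_j\le4q^2a\le4\cdot10^{-4}/q$. Define

$$
\mathcal T=T_q(1+2a\zeta^{-m})=\prod_j(1+a_j\zeta^{-m}),\qquad \chi=e^{-F}[e^F\mathcal T]_{>0}.
$$

Then $\|\chi\|\le0.002$. By (2) and Cauchy's estimates, the power series $E_j=y_j(0)/y_j(\chi)$ satisfies $\|E_j-1\|\le0.01/j$.

Split $\log(1+a_jE_j\zeta^{-m})=h_j^-+h_j^+$ into negative and nonnegative powers. Each part has norm at most $2a_j$. In the identity

$$
\tilde P_j:=\zeta^me^{h_j^-}/a_j=(E_j+\zeta^m/a_j)e^{-h_j^+},
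$$

the middle expression has no power above $m$, and the last has no negative power. Thus $\tilde P_j=1+\delta_j+\zeta^m/a_j$, where $\delta_j=[E_je^{-h_j^+}]_{<m}-1$ has norm at most $1/(2j)$.

By the definition of $\chi$ and (1),

$$
[e^F\mathcal T]_{\le0}=e^F(\mathcal T-\chi)=2^{2q-1}e^F\prod_jy_j(\chi)e^{h_j^+}e^{h_j^-}.
$$

Divide by $\prod_je^{h_j^-}$. The left side then has no positive power, and the right side is an invertible power series. Both therefore equal a constant $\kappa\ne0$. With $\tilde Q_j=1+\zeta^m/a_j$, we obtain the power series identity

$$
\kappa\prod_j\tilde P_j=e^F\Big(\prod_j\tilde Q_j-\chi\prod_j\frac{\zeta^m}{a_j}\Big).
$$

This gives (b) for $\tilde P_j,\tilde Q_j$, with $\varepsilon=-\chi/\mathcal T$.

Finally, let $G_j=1+(\zeta+\dots+\zeta^m)/j$, $P_j=\tilde P_jG_j$ and $Q_j=\tilde Q_jG_j$. This preserves (b). The coefficients of $Q_j$ are at least $1/j$ in every degree from $0$ to $2m$. Those of $P_j-Q_j=\delta_jG_j$ are at most $1/(2j)$ in absolute value. Part (a) follows. ∎

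In the rest of this section, $L$ is an integer above an absolute constant, $\lambda=2\ln L$, and $v=C\lambda^5$ for a large $C$. Let $U$ take the values $-\frac12,0,\frac12$ with probabilities $\frac14,\frac12,\frac14$. Its characteristic function is $\cos^2(\theta/4)$.

**Lemma III.2.** *Let $m$ be an integer with $8\lambda^2\le m\le L^2$. There are two lists of $n\le C(\lambda+\lambda^2L/m)$ independent symmetric variables in $[-2m,2m]$ whose sums $X_\pm$, with characteristic functions $\phi_\pm$, satisfy:*

*(a) $X_+$ is integer-valued, and $X_-$ is $U$ plus an independent integer-valued variable.*

*(b) $|\phi_+-\phi_-|\le e^{-L/2}$ on $[-1,1]$, and $|\phi_+(\theta)|\le\cos^2(\theta/2)$ for all real $\theta$.*

*(c) $\mathbb Ee^{tX_-}\le e^{vt^2}$ for $|t|\le1/v$.*

*Proof.* We first approximate $\cos^2(\theta/4)$ near zero by a $2\pi$-periodic function. Let

$$
w(\theta)=\exp(-e^{\lambda\cos\theta}),\qquad s(\theta)=\theta-\pi\,\frac{\int_0^\theta w}{\int_0^\pi w}.
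$$

The function $s$ is entire, odd and $2\pi$-periodic, with $|s|\le\pi$ on $\mathbb R$. Also $\int_0^\pi w\ge\pi/(2e)$.

On the strip $|\mathrm{Im}\,\theta|\le1/\lambda$ we have $|\mathrm{Im}(\lambda\cos\theta)|\le\pi/2$. There $|w|\le1$, and so $|s|\le4$. Thus $f=2\log\cos(s/4)$ is analytic on the strip and bounded by $2$. Its Fourier coefficients are real and even, with $|f_r|\le2e^{-|r|/\lambda}$. On $[-1,1]$ we have $w\le e^{-L}$, so

$$
|e^{f(\theta)}-\cos^2(\theta/4)|\le2e^{-L}. \tag{3}
$$

Set $\rho=e^{1/(2\lambda)}$, $M=\lceil4000\lambda\rceil$ and $F(\zeta)=M^{-1}\sum_{r\ge1}f_r\rho^r\zeta^r$. Then $\|F\|\le10^{-3}$. Since $f(0)=0$,

$$
e^{f(\theta)}=\big|e^{F(e^{\mathrm i\theta}/\rho)-F(1/\rho)}\big|^{2M}.
$$

Apply Lemma III.1 with $q=\lceil16\lambda L/m\rceil\le L$ and $a=\rho^{-m/2}\le L^{-4}$. On $|\zeta|=1/\rho$, its error is at most $\rho^{-mq/4}\le e^{-2L}$.

Let $\xi_j$ have probability generating function $P_j(z/\rho)/P_j(1/\rho)$, and let $\xi_j'$ be an independent copy. The plus list consists of $M$ copies of $\xi_j-\xi_j'$ for each $j$, one copy of $2U$, and the constant $0$. The minus list uses $Q_j$ in place of $P_j$ and $U$ in place of $0$. So $n=Mq+2$, and (a) holds.

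For a function $\Phi$ with values in $[0,1]$,

$$
\phi_-=\cos^2(\theta/4)\,\Phi,\qquad\phi_+=e^f\big(1+O(Me^{-2L})\big)\Phi.
$$

With (3), this proves the first part of (b). The summand $2U$ gives the second.

For $r\ge m$ we have $a^{-1}\rho^{-r}\le\rho^{-m/4}\rho^{-r/4}\le\rho^{-r/4}/j$. In either list, Lemma III.1(a) therefore gives $\Pr(\xi_j=r)\le(C/j)e^{-r/(8\lambda)}$ for $r\ge1$. By symmetry and $\cosh x\le1+x^2e^{|x|}$,

$$
\mathbb Ee^{t(\xi_j-\xi_j')}\le\exp(C\lambda^3t^2/j)\qquad\text{for }|t|\le1/(16\lambda).
$$

Multiplying over the list proves (c), since $M\lambda^3\sum_{j\le q}1/j=O(\lambda^5)$. ∎

Let $Y_j$ be the sum of $j$ copies of $X_-$ and $L-j$ copies of $X_+$, all independent. The next lemma shows that the lattice advantage grows like $\sqrt\ell$ in the tail.

**Lemma III.3.** *Suppose $\ell\le c_0L/v$ for a small absolute constant $c_0$.*

*(a) $\mathrm{TV}(Y_j,Y_L)\le e^{-cL}$ for $j\ge L/4$.*

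*(b) There are $\alpha'\in[\alpha,1]$ and an integer $b\le L$ with*

$$
b-g_{Y_0}(b)/\alpha'\ \ge\ \mathrm{CVaR}_{\alpha'}(Y_L)+c\sqrt{\ell/(vL)}.
$$

*(c) $g_{Y_0}(-2L)\le\alpha/L^2$.*

*Proof.* Let $\psi_j$ be the characteristic function of $Y_j$. All the $Y_j$ lie in $\frac12\mathbb Z$ and are bounded by $L^{O(1)}$. By Fourier inversion, their TV distances are at most $L^{O(1)}$ times the uniform distances between the $\psi_j$.

On $[-1,1]$, $|\psi_j-\psi_L|\le Le^{-L/2}$. On $1\le|\theta|\le2\pi$, $|\psi_j|\le\cos^{2j}(1/4)$. This proves (a).

Let $\bar Y$ be $Y_L$ conditioned on being an integer, an event of probability $1/2$. Its characteristic function is $\psi_L(\theta)+\psi_L(\theta+2\pi)$. On $[-\pi,\pi]$, the second term has modulus at most $2^{-L}$. Both $\psi_0$ and $\psi_L$ are exponentially small on $1\le|\theta|\le\pi$. Hence

$$
\mathrm{TV}(Y_0,\bar Y)\le e^{-cL}. \tag{4}
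$$

By Lemma III.2(c), $\Pr(|Y_L|\ge t)\le2e^{-t^2/(4vL)}$ for $0\le t\le2L$. With (4) and $\alpha\ge e^{-c_0L/v}$, this proves (c).

For (b), write $Y_L=Y'+U$ with independent terms. Averaging over $U$ gives, for every integer $b$,

$$
g_{\bar Y}(b)-g_{Y_L}(b)=\mathbb E\big[(-1)^{2Y_L}(b-Y_L)^+\big]=-\tfrac18\Pr(Y'=b). \tag{5}
$$

Let $F$ be the distribution function of $Y_L$, and put $t=\lceil3\sqrt{vL\ell}\rceil\in[\ell,L]$. Then $\Pr(|Y_L|\ge t)\le\alpha/2$. The least integer $b_0$ with $F(b_0)\ge\alpha$ lies in $(-t,t]$, and

$$
\prod_{b=b_0}^t\frac{F(b-1)}{F(b)}\le\frac{4\alpha}3\le e^{-\ell/5}.
$$

So some integer $b\in[b_0,t]$ has $F(b)-F(b-1)\ge F(b)\ell/(20t)$. Set $\alpha'=F(b)$.

The variable $Y'$ has a centered, halved $\mathrm{Bin}(2L-2,\frac12)$ variable as an independent summand. Adjacent masses of this binomial are within a factor $4$, or are both at most $e^{-cL}$. Thus $\Pr(Y'=y\pm\frac12)\le4\Pr(Y'=y)+e^{-cL}$ for all $y$, and

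$$
F(b)-F(b-1)\le C\Pr(Y'=b)+Ce^{-cL}.
$$

Since $b$ is an $\alpha'$-quantile of $Y_L$, (4) and (5) give a gain of at least $c\ell/t-L^{O(1)}e^{-cL}/\alpha$. The second term is negligible when $c_0$ is small. ∎

**Theorem III.4.** *If $S=1$ or $S\ge3$, then*

$$
1+\ln N^\star\ \ge\ c\Big(\ell+\frac{\Lambda}{(1+\ln\Lambda)^{14}}\Big).
$$

*This holds even if the transitions are known and every clip's exact reward sum is revealed after each episode.*

*Proof.* Exact sums let the learner simulate all comparisons, so we grant them.

*Rare events.* Let action $0$ pay $1$ at the first step. Let the other actions pay $0$ with probability $\alpha$ and $1$ otherwise. All later rewards are zero. A second instance exchanges these two roles. Choosing a risky action with probability $p$ gives CVaR $1-p$, so an $\epsilon$-optimal policy identifies the instance. The two transcripts have TV distance at most $N\alpha$. Hence $N^\star\ge1/(3\alpha)$.

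Set $L=\lfloor c_1\Lambda/(1+\ln\Lambda)^9\rfloor$ for a small $c_1$. If $L$ is bounded or $\ell>c_0L/v$, the preceding bound proves the theorem. Otherwise it suffices to show $N^\star\ge e^{cL}$. Below, $\alpha'$ comes from Lemma III.3 and $p=\alpha/\alpha'$. Extra actions duplicate action $1$, and extra states are unreachable.

*Three states.* Take $m=\lceil\max\{8\lambda^2,C\lambda^2L^2/k\}\rceil$. For large $C$ and small $c_1$, Lemma III.2 applies and $1+Ln\le k$.

The first step pays zero. With probability $1-p$ it leads to an absorbing state that pays $1$ per step. Otherwise the agent enters $L$ blocks of $n$ steps, after which all rewards are zero. The other two states store the first action of the current block, and the remaining actions in that block have no effect.

Fix a secret key in $\{0,1\}^L$. A block uses the plus list if its first action equals the corresponding key bit, and the minus list otherwise. Its step rewards are $\frac12+X/(4m)$, with $X$ running through that list.

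A policy is then a distribution over words in $\{0,1\}^L$. A word with $j$ errors has lock return $Ln/2+Y_j/(4m)$. The absorbing branch pays at least as much as any lock outcome, so the word's $\mathrm{CVaR}_\alpha$ equals the $\mathrm{CVaR}_{\alpha'}$ of its lock return.

Call a word *far* if $j\ge L/4$, and *near* otherwise. By Lemma III.3, the key beats every far word by $c\sqrt{\ell/(vL)}/m$. This is at least $2\epsilon$, because

$$
m^2vL\le C\lambda^9\max\{L,L^5/k^2\}\le Cc_1u.
$$

*One state.* Take $m=\lceil16\lambda L\rceil$, so $n=O(\lambda)$. Each block is now a single step with reward $\frac12+X_\pm/(4mn)$. An initial step pays $0$ with probability $p$ and $1$ otherwise, and steps after the lock pay zero. The construction fits in a window because $L+1\le k$.

After centering and multiplying by $4mn$, a word with $j$ errors has shortfall function

$$
p\,g_{Y_j}(b)+(1-p)\,g_{Y_j}(b-4mn).
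$$

Dropping the second term bounds its CVaR above by $\mathrm{CVaR}_{\alpha'}(Y_j)$. For the key, at the threshold in Lemma III.3(b), that term is at most $\alpha/L^2$ by part (c). So the key beats every far word by $c\sqrt{\ell/(\lambda^9L^3)}\ge2\epsilon$.

*Indistinguishability.* In either construction, convexity of CVaR forces an $\epsilon$-optimal policy to put mass at least $1/2$ on near words. Append one word drawn from the output policy to the at most $N$ words played. A successful algorithm produces a near word with probability at least $1/3$.

Choose the key uniformly. Compare with the environment in which every block uses the minus list. There the words are independent of the key, and each is near with probability at most $e^{-L/8}$. Until a near word is played, Lemma III.3(a) couples the two environments with failure probability at most $e^{-cL}$ per episode. Hence $1/3\le(N+1)(e^{-L/8}+e^{-cL})$. ∎

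## IV. Matching Upper Bound for Risk-Sensitive RLHF

We now allow arbitrary unknown transitions. Following [4], [5], we compare all episodes with one reference episode and maintain a confidence set.

A *model* $\nu$ is obtained from edge laws on $[0,1]$ by subtracting, at the first step of each window, a constant in $[0,k]$ that depends only on the window. We condition on the reference episode and write $\nu^\star$ for the true laws shifted by its clip sums. This does not change which policies are $\epsilon$-optimal.

For a subset $x$ of a trajectory, let $\phi_x^\nu=\prod_{i\in x}\phi_i^\nu$ be the characteristic function of its reward sum. The sum lies in $[-H,H]$. So $\phi_x^\nu$ is $H$-Lipschitz, and it is within $1/2$ of $1$ on $[-w,w]$, where $w=1/(2H)$.

Put $B=SAH/\epsilon$, $L=\lceil\ell+\Lambda\rceil$ and $\epsilon_0=\epsilon/28$. Let $n=\lceil k/L\rceil$ if $S\ge2$, and $n=1$ if $S=1$. For large constants $C_1,C_2$, define

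$$
\begin{gathered}
\omega_0=\max\{1,L/n\},\qquad J=\lceil C_1\ln(B/\alpha)\rceil,\qquad\gamma=e^{-J},\qquad\mu=2\sum_{j\le J}1/j,\\
\Omega=\max\{\omega_0,6\mu J/\epsilon_0\},\qquad D=C_2J\max\{1,\mu^2/(\epsilon_0\omega_0)^2\}.
\end{gathered}
$$

If $L<k$, the definition of $\Lambda$ gives $u/\omega_0^2\le4L$. Since $J=O(\ell\ln B)$, we then have $\mu=\tilde O(1)$ and $D=\tilde O(L)$.

Finally, define

$$
\mathrm{dist}_\tau(\nu,\nu')=\max_{\text{clips }x\text{ of }\tau}\ \sup_{|\omega|\le\Omega}|\phi_x^\nu(\omega)-\phi_x^{\nu'}(\omega)|.
$$

Hats on expectations and on CVaR indicate the estimated kernel. The subroutines Explore and Fit are given in Lemma IV.1.

---

**Algorithm 1** CVaR learning from clip comparisons

**Given:** a tolerance $\eta$.

1. Record a reference episode. Set $\hat{\mathbb P}\leftarrow$ Explore, and let $\mathcal B$ contain all models.
2. Choose $\pi_0$ maximizing $\det(\hat{\mathbb E}_\pi[\tau\tau^\top]+\eta I)$, and run Test$(\pi_0)$.
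3. While some $\pi$ and $\nu,\nu'\in\mathcal B$ satisfy $|\widehat{\mathrm{CVaR}}_\alpha(\pi,\nu)-\widehat{\mathrm{CVaR}}_\alpha(\pi,\nu')|>\epsilon/3$, run Test$(\pi)$.
4. Return an optimal policy for $(\hat{\mathbb P},\nu)$, for any $\nu\in\mathcal B$.

**Test$(\pi)$:** Set $\hat\nu\leftarrow$ Fit$(\pi)$. Keep the $\nu\in\mathcal B$ with $\hat{\mathbb E}_\pi\mathrm{dist}_\tau(\nu,\hat\nu)\le3\eta$.

---

**Lemma IV.1.** *Each of the following can be achieved with failure probability at most $\eta$, using $\mathrm{poly}(B,\Omega,1/\eta)$ episodes and $\beta^{-2}\mathrm{poly}(B,\Omega,1/\eta)$ queries.*

*(a) Explore returns a kernel whose trajectory law is within $\eta$ of the truth in TV, for every policy.*

*(b) Fit$(\pi)$ returns a model with $\mathbb E_\pi\mathrm{dist}_\tau(\hat\nu,\nu^\star)\le\eta$.*

*Proof.* For (a) we use the argument of [18]. Call an edge known after $n_1$ visits, and estimate its transition law from those visits. Use arbitrary laws at unknown edges. For polynomial $n_1$, all estimates at known edges have TV error at most $\eta/(4H)$ with high probability.

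While some policy reaches an unknown edge with estimated probability at least $\eta/2$, play it. Coupling the kernels up to the first unknown edge shows that the true probability is at least $\eta/4$. There are at most $dn_1$ visits to unknown edges, so the loop ends after polynomially many episodes with high probability. The same coupling then proves (a).

For (b), fix a window and a precision $\zeta$. In each episode of $\pi$, repeated comparisons estimate the shifted clip sum $R$ within $\zeta/\Omega$. Draw $\omega$ uniformly from $[-\Omega,\Omega]$. We obtain, within $\zeta$, the label $e^{\mathrm i\omega R}$, whose conditional mean is $\phi_x^\star(\omega)$.

Rounding supports, probabilities and shifts gives a uniform $\zeta$-net of the functions $(x,\omega)\mapsto\phi_x^\nu(\omega)$, of log-size $\mathrm{poly}(B,\Omega,1/\zeta)$. By Hoeffding's inequality and a union bound, least squares over the net has mean squared error $O(\zeta)$ after polynomially many episodes.

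A $2H$-Lipschitz function with maximum modulus $t\le2$ on $[-\Omega,\Omega]$ has mean square at least $t^3/(32H\Omega)$ there. Taking $\zeta$ polynomially small and summing over windows proves (b). ∎

The next inequality bounds the mass of a short interval relative to the tail below it. This is what keeps powers of $1/\alpha$ out of the exponent. For independent $X_i$ with independent copies $X_i'$, write

$$
D_W=\sum_i\mathbb E\min\{1,W^2(X_i-X_i')^2\}.
$$

**Lemma IV.2.** *Let $R=\sum_iX_i$, $0<\delta\le1/e$ and $D_W\ge C\ln(1/\delta)$. With $\kappa=C\sqrt{\ln(1/\delta)/D_W}$,*

$$
\Pr(R\le b+1/W)\le(1+\kappa)\Pr(R\le b)+\delta\qquad\text{for all }b.
$$

*Proof.* Rescale to $W=1$. Esseen's inequality [11] states that any independent sum has mass at most $CD_1^{-1/2}$ on every closed unit interval. Each term of $D_1$ is at most one. So we can form $r\ge cD_1$ groups whose sums each have mass at most $1/3$ on every such interval.

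Let $Q_j$ be the quantile function of the $j$th group sum. Represent that sum as $Q_j(V_j+I_j/2)$, with $V_j$ uniform on $(0,\frac12)$ and $I_j$ a fair bit, all independent. The interval $[Q_j(V_j),Q_j(V_j+\frac12)]$ has mass at least $1/2$, so its length exceeds one. Conditionally on the $V_j$, switching off any bit therefore lowers $R$ by more than one.

Let $T=\sum_jI_j$. Switching off a uniformly chosen active bit maps the uniform law on level $j$ to the uniform law on level $j-1$. Hence

$$
\Pr(R\le b+1\mid T=j)\le\Pr(R\le b\mid T=j-1).
$$

For $j\ge r/2-\sqrt{r\ln(1/\delta)}$, the ratio $\Pr(T=j)/\Pr(T=j-1)=(r-j+1)/j$ is at most $1+\kappa$. The remaining levels have total probability at most $\delta$. Summing over $j$ finishes the proof. ∎

Call two laws *close* if $g_X(b-\epsilon_0)\le g_Y(b)+\alpha\epsilon_0$ for all $b$, and likewise with $X,Y$ exchanged. Say that $\nu'$ *matches* on $\tau$ if $|\phi_\tau^{\nu'}-\phi_\tau^\star|\le\gamma$ on $[-\Omega,\Omega]$.

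**Lemma IV.3.** *Suppose the return laws of $\tau$ under $\nu$ and $\nu^\star$ are not close. Then some $\bar\omega\in[0,\Omega]$ has $|\phi_\tau^\nu(\bar\omega)-\phi_\tau^\star(\bar\omega)|>\gamma$ and the following property. Either $\bar\omega\le\omega_0$, or every $\nu'$ that matches on $\tau$ satisfies*

$$
\sum_{i\in\tau}\big(1-|\phi_i^{\nu'}(\omega)|^2\big)\le2\mu^2D\qquad\text{for }0\le\omega\le\bar\omega. \tag{6}
$$

*Proof.* Start at $W=\omega_0/\mu$. Double $W$ until either $W\ge3J/\epsilon_0$ or some matching model has $D_W\ge D$ on $\tau$. Then $\mu W\le\Omega$.

If any doubling occurred, all matching models have $D_{W/2}<D$. This gives (6) for $\omega\le\mu W$, since then $1-\cos\omega y\le2\mu^2\min\{1,W^2y^2/4\}$. It therefore suffices to show that agreement within $\gamma$ on $[0,\mu W]$ implies closeness.

Consider the density

$$
K(y)\ \propto\ \prod_{j\le J}\Big(\frac{\sin(y/j)}{y/j}\Big)^2.
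$$

Its Fourier transform is supported on $[-\mu,\mu]$. The product is bounded below by an absolute constant on $[-1,1]$. Hence $K\le C$, and $K(y)\le C(r/|y|)^{2r}$ for integers $1\le r\le J$.

Let $Z$ have this law conditioned on $|Z|\le3J$. Taking $r=\lfloor|y|/3\rfloor$ shows that its density is at most $Ce^{-|y|/2}$. Taking $r=J$ shows that it is uniformly within $Ce^{-J}$ of $K$.

Multiply all returns by $W$ and add an independent $Z$. Consider $\nu$, $\nu^\star$ and any matching model. By Fourier inversion, their smoothed densities differ by at most $C\mu\gamma$. Their distribution functions and shortfall functions thus differ by at most

$$
C\mu\gamma(HW+J)^2\le\delta:=e^{-J/2},
$$

for $C_1$ large.

Let $R$ be the scaled return under $\nu$ or $\nu^\star$, and let $Y=R+Z$. We claim that

$$
g_Y(b-\epsilon_0W)\le g_R(b)+C\delta. \tag{7}
$$

If $W\ge3J/\epsilon_0$, this follows from $|Z|\le\epsilon_0W$.

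Otherwise, apply Lemma IV.2 to the matching model with $D_W\ge D$. Its conclusion survives the addition of $Z$. It then transfers to the distribution function $F$ of $Y$ as

$$
F(b+1)\le(1+\kappa)F(b)+4\delta, \tag{8}
$$

where $\kappa\le CC_2^{-1/2}\min\{1,\epsilon_0W\}\le1/4$. By the symmetry and tail bound of $Z$,

$$
g_Y(b)-g_R(b)=\tfrac12\mathbb E(|Z|-|R-b|)^+\le C\,\mathbb Ee^{-|R-b|/2}\le C\,\mathbb Ee^{-|Y-b|/2}.
$$

Split the last expectation into unit intervals and iterate (8). Since $1+\kappa\le5/4<e^{1/2}$, the result is at most $C'(\kappa F(b-1)+\delta)$ for an absolute $C'$. Also $g_Y(b-t)\le g_Y(b)-tF(b-1)$ for $0\le t\le1$. For large $C_2$ we may take $t=C'\kappa\le\min\{1,\epsilon_0W\}$, which proves (7).

Let $\tilde R$ be the other scaled return. Jensen's inequality and (7) give

$$
g_{\tilde R}(b-\epsilon_0W)\le g_{\tilde R+Z}(b-\epsilon_0W)\le g_R(b)+C\delta.
$$

In the original units, the additive error is $C\delta/W\le C\mu\delta\le\alpha\epsilon_0$. The laws are close. ∎

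We next bound how often a model that fits all earlier trajectories can be wrong on a new one. Cut each window into $\lceil k/n\rceil$ segments of at most $n$ steps. The *skeleton* of a clip lists its states at the starts of these segments. A window has at most $S^L$ skeletons. If two clips in a window share a skeleton, a *splice* replaces one segment of the first by the same segment of the second.

**Lemma IV.4.** *There are $\xi=e^{-\tilde O(L)}$ and $T_0=e^{\tilde O(L)}\ge1$ such that every sequence $(\nu_t,\tau_t)$ with the following properties has length at most $T_0$.*

*(i) The return laws of $\tau_t$ under $\nu_t$ and $\nu^\star$ are not close.*

*(ii) $\mathrm{dist}_{\tau_s}(\nu_t,\nu^\star)\le\xi$ for $s<t$.*

*(iii) For every $t$, $|\phi_x^{\nu_t}-\phi_x^\star|\le\xi$ on $[-w,w]$ whenever $x$ is a clip of some $\tau_s$ or a splice of two such clips.*

*Proof.* Put $\gamma_1=\gamma/(4H)$ and take $\xi\le\gamma_1$. Then $\nu_t$ matches on $\tau_s$ for $s<t$.

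Apply Lemma IV.3 to index $t$. Some clip $x_t$ of $\tau_t$ has discrepancy above $\gamma/H$ at $\bar\omega_t$. Round this frequency down to a multiple $\omega$ of $\gamma/(4H^2)$. Then

$$
|\phi_{x_t}^{\nu_t}(\omega)-\phi_{x_t}^\star(\omega)|\ge2\gamma_1. \tag{9}
$$

There are $\mathrm{poly}(B/\alpha)$ choices of window and rounded frequency, so fix one. By (ii) and (9), its clips are distinct. There are at most $(SA)^k$ of them, which settles the case $L\ge k$.

Suppose $L<k$. Put $G=\ln(1/\gamma_1)$, $D'=4\mu^2D$ and $\Gamma=e^{-C_3(G+D')}$, with $C_3$ large. Both $G$ and $D'$ are $\tilde O(L)$. Take $\xi\le\gamma_1\Gamma/(16d^2)$. Call $t$ *visible* if $|\phi_{x_t}^\star(\omega)|\ge\Gamma$, and *hidden* otherwise.

*Visible indices.* Suppose there are $4d^2$ of them. Since $2^{4d^2}>(4d^2+1)^d$, two distinct subsets of their vectors $x_t$ have equal sums. Remove the common indices, and let $t$ be the largest remaining one.

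The ratios $\varrho_s=\phi_{x_s}^{\nu_t}(\omega)/\phi_{x_s}^\star(\omega)$ have equal products over the two subsets. By (ii), $|\varrho_s-1|\le\xi/\Gamma$ for $s<t$. Thus $|\varrho_t-1|\le16d^2\xi/\Gamma\le\gamma_1$, contradicting (9).

It remains to count hidden indices. For hidden $t$ and hidden $s<t$,

$$
|\phi_{x_t}^{\nu_t}(\omega)|\ge\gamma_1,\qquad|\phi_{x_s}^{\nu_t}(\omega)|\le2\Gamma. \tag{10}
$$

*Case $\omega>\omega_0$.* Fix a hidden $t$ and let $z_i=-\ln|\phi_i^{\nu_t}(\omega)|\in[0,\infty]$. By (10), $\sum_{i\in x_t}z_i\le G$. By (6), $\sum_{i\in x_s}\min\{1,z_i\}\le D'$ for earlier hidden $s$.

Let $I=\lceil\log_2G\rceil+1$. Put $Z_j=\{i:2^j\le z_i<2^{j+1}\}$ for $0\le j<I$, and $Z_I=\{i:z_i\ge2^I\}$. Then $x_t$ avoids $Z_I$, and $|x_s\cap Z_j|\le D'$ for all $j$. If $x_s$ and $x_t$ had equal counts in every $Z_j$, we would get $\sum_{i\in x_s}z_i\le2G+D'$, contrary to (10). Therefore

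$$
p_t(y)=\prod_{j=0}^I\ \prod_{\substack{0\le r\le D'\\ r\ne|x_t\cap Z_j|}}\Big(\sum_{i\in Z_j}y_i-r\Big)
$$

vanishes at all earlier hidden $x_s$ but not at $x_t$. These polynomials are linearly independent and have degree $\tilde O(L)$. There are at most $(d+1)^{\tilde O(L)}$ of them.

*Case $\omega\le1$.* For a variable with variance $V$ on a unit interval, $1-|\phi(\omega)|^2$ lies between $\frac{11}{12}\omega^2V$ and $\omega^2V\le\frac14$. So in every model, $-\ln|\phi_x(\omega)|$ is within constant factors of $\omega^2$ times the variance of the clip sum. The same holds at frequency $w$. Condition (iii) and (10) now give

$$
-\ln|\phi_{x_t}^\star(\omega)|\le C(G+H^2\xi).
$$

For large $C_3$, no index is hidden.

*Case $1<\omega\le\omega_0$.* Here $n\omega\le L$. Suppose hidden indices $s<t$ share a skeleton. For corresponding segments $p\subseteq x_s$ and $q\subseteq x_t$, let

$$
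\Delta=\phi_p^{\nu_s}\phi_q^{\nu_t}-\phi_p^{\nu_t}\phi_q^{\nu_s}.
$$

With $y=x_s\setminus p$ and the splice $x'=y\cup q$,

$$
\phi_y^{\nu_s}\phi_y^{\nu_t}\Delta=\phi_{x_s}^{\nu_s}\phi_{x'}^{\nu_t}-\phi_{x_s}^{\nu_t}\phi_{x'}^{\nu_s}.
$$

By (iii), $|\Delta|\le16\xi$ on $[-w,w]$.

Up to a phase factor, $\Delta$ is a difference of characteristic functions of laws on $[-n,n]$. After $r$ Taylor terms, its remainder at a real $z$ is at most $2(n|z|)^r/r!$. By Chebyshev's extremal inequality, a polynomial of degree below $r$ is, at $\omega$, at most $(2\omega/w)^r$ times its maximum on $[-w,w]$. Hence

$$
|\Delta(\omega)|\le16\xi(2\omega/w)^r+4(2L)^r/r!\le\gamma_1^2/(4H),
$$

for $r=\lceil C(L+G)\rceil$ and a sufficiently small $\xi=e^{-\tilde O(L)}$. Telescoping over the at most $H$ segments gives, at $\omega$,

$$
|\phi_{x_s}^{\nu_s}\phi_{x_t}^{\nu_t}-\phi_{x_s}^{\nu_t}\phi_{x_t}^{\nu_s}|\le\gamma_1^2/4.
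$$

By (10), the first product has modulus at least $\gamma_1^2$, and the second at most $2\Gamma\le\gamma_1^2/4$. This is a contradiction, so there are at most $S^L$ hidden indices. ∎

**Theorem IV.5.** *For every $S\ge1$, Algorithm 1 with a suitable $\eta$ returns an $\epsilon$-optimal policy with probability at least $2/3$. It uses $\exp(\tilde O(\ell+\Lambda))$ episodes and $\beta^{-2}\exp(\tilde O(\ell+\Lambda))$ queries.*

*Proof.* Set $T=\lceil3HT_0/(\alpha\epsilon_0)\rceil$ and $\eta=c\xi^2/(T^3Hd^2)$, and stop the loop after at most $T$ rounds. With probability at least $2/3$, all subroutine calls succeed. Fix such a run.

Since $\mathrm{dist}\le2$, the true model stays in $\mathcal B$. Every survivor of Test$(\pi)$ has expected distance at most $8\eta$ from $\nu^\star$ under $\pi$, for either kernel. If the loop ends by its own condition, every policy's CVaR is estimated within $\epsilon/3+2H\eta/\alpha\le\epsilon/2$. The output is then $\epsilon$-optimal. We show that the loop cannot run for $T$ rounds.

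*Low frequencies.* Let $\Sigma=\hat{\mathbb E}_{\pi_0}[\tau\tau^\top]+\eta I$. As in [19], first-order optimality over mixtures of policies gives $\hat{\mathbb E}_\pi[\tau^\top\Sigma^{-1}\tau]\le d$ for all $\pi$.

Fix a survivor $\nu$ of Test$(\pi_0)$, a window and $|\omega|\le w$. Let $\theta_i=\log\phi_i^\nu(\omega)-\log\phi_i^\star(\omega)$ on edges of that window, and $\theta_i=0$ elsewhere. Then $|\theta_i|\le2$. For the clip $x$ of $\tau$ in that window,

$$
|\phi_x^\nu(\omega)-\phi_x^\star(\omega)|\le|\tau^\top\theta|\le2|\phi_x^\nu(\omega)-\phi_x^\star(\omega)|.
$$

Thus $\theta^*\Sigma\theta\le Cd\eta$, and Cauchy–Schwarz gives $|\tau^\top\theta|^2\le Cd\eta\,\tau^\top\Sigma^{-1}\tau$.

Call a clip *bad* if it violates the bound in (iii) for some such survivor. By Markov's inequality and Lemma IV.1(a), every policy produces a bad clip with true probability at most $Cd^2\eta/\xi^2$.

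The same bound holds for the event that a specified splice of two independent trajectories exists and is bad. To see this, let a policy simulate both trajectories with private randomness. The real environment supplies the second trajectory's transitions in the chosen segment and the first's elsewhere. The policy gives up if the states disagree at a switch. Whenever the skeletons agree, its real clip is the splice.

*Number of rounds.* Suppose the loop tests $\pi_1,\dots,\pi_T$. In round $t$, one of the two models, $\nu_t$, differs from $\nu^\star$ by more than $\epsilon/6$ in the estimated CVaR of $\pi_t$. Under the true kernel the difference exceeds $\epsilon/7=4\epsilon_0$.

Let $p_t$ be the probability, for $\tau\sim\pi_t$, that the two return laws are not close. Averaging the definition of closeness bounds the CVaR difference by $2\epsilon_0+2Hp_t/\alpha$. So $p_t\ge\alpha\epsilon_0/H$.

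For the analysis, draw fresh independent trajectories $\tau_t\sim\pi_t$. The expected number of indices satisfying (i) is at least $3T_0$. By Markov's inequality and a union bound, (ii) or (iii) fails with probability at most

$$
8T^2\eta/\xi+CT^2Hd^2\eta/\xi^2\le1/T.
$$

When both hold, Lemma IV.4 allows at most $T_0$ indices satisfying (i). Their expected number is thus at most $T_0+1$, a contradiction. The resource bounds follow from Lemma IV.1. ∎

**Remark IV.6.** The count $(SA)^k$ in Lemma IV.4 holds for every $k$, with $\xi=\gamma_1$. So the same algorithm also achieves $N^\star\le\mathrm{poly}(B/\alpha,(SA)^k)$. This is polynomial for single-step comparisons, and hence when step rewards are revealed during training. For trajectory comparisons with $S=1$, $A=2$, $\alpha=1/2$ and $\epsilon=H^{-3/2}$, Theorem III.4 requires $\exp(\tilde\Omega(H))$ episodes.

## V. Conclusion

The equivalence between CVaR RL and CVaR RLHF stated in [4] depends on its deterministic rewards. With hidden independent rewards, polynomial learning survives for state–action comparisons and fails for trajectory comparisons. For $S\ne2$ and $\alpha\le1/2$, we have determined the exponent jointly in the risk level, accuracy and clip length, up to logarithmic factors. The exact logarithms, a matching lower bound for two states, the range $\alpha>1/2$, and the computational cost are not settled here.
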